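# Polynomial-Time Dual Ascent: Optimizing a mean field neural network is no harder than finding its features

Claude

*Autonomous unpublished manuscript*

## Abstract

The general guarantees for training entropy-regularized mean field neural networks grow exponentially in the inverse temperature. In the feature learning scaling, they are therefore exponential in the dimension $d$. We remove this dependence for Gaussian multi-index data. Given an estimate of the index space, a particle dual ascent method computes the global minimizer of the regularized empirical risk, and samples from it, in time polynomial in $d$, the sample size $n$, the inverse accuracy and both inverse regularization parameters. The weight decay may be as small as the noise level $\sqrt{d/n}$, up to logarithms. Combined with a known spectral estimator, this gives polynomial-time global optimization at the sample exponent conjectured to be necessary for any efficient learner. Conversely, the minimizer reveals the index space.

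## 1 Introduction

A two-layer network in the mean field regime is a probability distribution over neurons. With weight decay $\lambda_1$ and an entropy penalty $\lambda_2$, its training objective is strictly convex in that distribution. Several methods converge to the minimizer at explicit rates: particle dual averaging (Nitanda et al., 2021), particle stochastic dual coordinate ascent (P-SDCA; Oko et al., 2022), and mean field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022).

These rates depend on a log-Sobolev constant, whose general lower bound is $\exp(-O(1/\lambda_2))$. Oko et al. (2022, Remark 2 and Section 7) asked whether structural assumptions can remove this factor. It dominates every other cost. Under the usual normalization $\lambda_2=\lambda_1/d$, with weight decay at the statistical level $\lambda_1\approx\sqrt{d/n}$, it gives running time $\exp(O(\sqrt{nd}))$.

The standard structural assumption in the theory of feature learning is that labels depend on a few unknown directions of the input. Suzuki et al. (2023) and Mousavi-Hosseini et al. (2025) showed that the regularized minimizer learns such targets from nearly linearly many samples. For isotropic inputs, their running times remain exponential in $d$. Some difficulty is expected, since finding the directions can itself be hard (Damian et al., 2025). This leaves a basic question: *does optimizing the network present any computational barrier beyond finding the features?*

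**Our contribution.** For Gaussian multi-index data, over a wide range of regularization, it does not.

- Given an estimate of the index space, we compute the empirical minimizer to any accuracy in time polynomial in all parameters (Theorem 1). One regime reaches $\lambda_1\approx\sqrt{d/n}$, and another allows arbitrarily small $\lambda_2$. Both require the bias to be penalized less than the weights. A third regime needs no such condition.
- For a model with generative leap exponent $s^\star$, the whole procedure is polynomial once $n\gtrsim d^{\max(1,s^\star/2)}$, up to logarithms. Conversely, for targets that networks can approximate, an optimizer recovers the index space (Theorem 2).
- The bias condition is sharp for our sampling step. If the bias is penalized more than the weights, that step is NP-hard at low temperature (Proposition 3).

| Work | Data | Output | Time when $\lambda_2=\lambda_1/d$ |
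|---|---|---|---|
| Oko et al. (2022), Nitanda et al. (2022), Chizat (2022) | arbitrary | minimizer | $e^{O(d/\lambda_1)}\,\mathrm{poly}(n,1/\epsilon)$ |
| Mousavi-Hosseini et al. (2025) | isotropic multi-index, $n=\tilde O(d)$ | network of small risk | $e^{\tilde O(d)}$ |
| Theorem 2 | Gaussian multi-index, $n\ge\tilde\Omega(d^{s^\star/2}+d/\lambda_1^2)$ | minimizer | $\mathrm{poly}(n,1/\epsilon)$ |

Table 1: Cost of training. The last row uses regime (R1) below, which at this temperature also requires $\lambda_1\ge\tilde\Omega(1/d)$.

## 2 Preliminaries

A neuron is $h_\theta(x)=\phi(r)\sigma(w^\top x+\kappa b)$, with $\theta=(r,b,w)\in\mathbb R^{d+2}$ and a fixed bias scale $\kappa\ge0$. When $\kappa>1$, the effective bias $\kappa b$ is penalized less than the weights. A distribution $p$ defines the network $f_p=\int h_\theta\,\mathrm dp$.

Let $\hat{\mathbb E}$ denote the average over i.i.d. examples $(x_i,y_i)_{i\le n}$. The objective of Oko et al. (2022) is

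$$P(p)=\hat L(f_p)+\mathcal R(p),\qquad \hat L(f)=\hat{\mathbb E}\,\ell(f(x),y),\qquad \mathcal R(p)=\lambda_1\!\int|\theta|^2\mathrm dp+\lambda_2\!\int p\log p,\tag{1}$$

with $\lambda_1,\lambda_2\in(0,1]$. We write $p^*$ for its minimizer and $\beta=1/\lambda_2$.

**Assumption 1.** For a constant $B\ge1$:

- **(A1)** $\ell(a,y)=\psi(a)-ya$, where $\psi\in C^2$, $\psi(0)=0$ and $0\le\psi''\le B$. On $[-1,1]$, $\psi''\ge1/B$ and $|\psi'|\le B$.
- **(A2)** $|\phi|,|\sigma|\le1$, one of them is odd, $\phi$ is $B$-Lipschitz, and $\sigma\in C^2$. For each of $\sigma,\sigma',\sigma''$, the supremum norm plus the total variation is at most $B$.
- **(A3)** $x\sim N(0,I_d)$ and $|y|\le B$. The law of $y$ given $x$ depends only on the projection $\mathsf P_Vx$ onto a $k$-dimensional subspace $V$. The regression function $f^\circ(x)=\mathbb E[y|x]$ is $B$-Lipschitz.

Up to terms independent of $a$ and a rescaling of labels, (A1) covers the squared and logistic losses. The tanh neurons of Oko et al. satisfy (A2). The target need not be a network, and the labels may be noisy.

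Constants $C,c>0$ depend only on $B,\kappa,k$, and $d$ is sufficiently large. We write $\|\cdot\|$ for the Gaussian $L^2$ norm of a function or the operator norm of a matrix, and $\|\cdot\|_n$ for the empirical $L^2$ norm. Conditional expectation given $\mathsf P_Sx$ is $\Pi_S$. Set

$$\nu=\sqrt{d/n}\,\log^2n,\qquad \Lambda=\log^8n,\qquad \omega=1-\kappa^{-2}\quad(\text{when }\kappa>1).$$

Real arithmetic, evaluations of $\phi$ and $\sigma$, and the scalar update (3) have unit cost.

## 3 Proposed method

### 3.1 Dual problem and algorithm description

A dual vector $g\in\mathbb R^n$ defines

$$\Phi_g(b,w)=\frac1n\sum_ig_i\,\sigma(w^\top x_i+\kappa b),\qquad U_g(\theta)=\lambda_1|\theta|^2+\phi(r)\Phi_g(b,w),\qquad p[g]\propto e^{-\beta U_g}.$$

Fenchel duality (Oko et al., 2022, Proposition 1) gives $p^*=p[g^*]$, where $g_i^*=\psi'(f_{p^*}(x_i))-y_i$. Up to a constant, $P(p)$ equals $\hat L(f_p)-\hat{\mathbb E}[g^*f_p]+\lambda_2\mathrm{KL}(p\|p^*)$. Hence

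$$0\le P(p)-P(p^*)-\lambda_2\mathrm{KL}(p\|p^*)\le\tfrac B2\|f_p-f_{p^*}\|_n^2.\tag{2}$$

We use the proximal step of P-SDCA on all coordinates at once. Given estimates $\hat f_i$ of $f_{p[g]}(x_i)$, it is

$$g_i\leftarrow\operatorname*{argmax}_a\Big\{-\ell_i^*(a)+\hat f_i(a-g_i)-\frac{(a-g_i)^2}{2\lambda_2}\Big\},\tag{3}$$

where $\ell_i^*$ is the convex conjugate of $\ell(\cdot,y_i)$.

Our sampler is guaranteed to work near a dual optimum. We therefore introduce the labels gradually, through $y^\tau=\tau y+(1-\tau)\psi'(0)$. Let $g^\tau$ be the dual optimum for these labels. Oddness in (A2) gives $f_{p[0]}=0$, so $g^0=0$.

**Algorithm 1 (dual ascent along the label path).**

1. Set $g=0$.
2. For $\tau=n^{-3},2n^{-3},\dots,1$, repeat $t_{\rm end}$ times:
   - Draw $M$ independent particles by Algorithm 2, and let $\hat f_i$ be their average output at $x_i$.
   - Apply (3) with labels $y^\tau$.
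3. Return $g$.

### 3.2 Particle method on spherical shells

Let $\hat V$ be a $k$-dimensional estimate of $V$. Write $w=w_0+v$ with $w_0\in\hat V$ and $v\in\hat V^\perp$, and put $\vartheta=(r,b,w_0)$.

The variable $v$ cannot be discarded, because the empirical minimizer responds to label noise in every direction. Moreover, $U_g$ need not be convex in $v$. We use the following weaker property.

**Definition 1.** A vector $g$ is *$\delta$-radial* if some function $\Psi$ of $(b,w_0,|v|)$, of class $C^2$ in $v$, satisfies $\|\nabla_v^2(\Phi_g-\Psi)\|\le\delta$ everywhere. It is *$\delta$-caloric* if this holds for the heat extension

$$\Psi_g=\mathbb E_\xi\,\Phi_g(b+|v|\xi/\kappa,\,w_0),\qquad \xi\sim N(0,1).$$

Fix a unit vector $u_0\in\hat V^\perp$ and define

$$A_\vartheta(t)=\tfrac12\big[U_g(\vartheta,tu_0)+U_g(\vartheta,-tu_0)\big]-\delta t^2,\qquad H_\vartheta(v)=U_g(\vartheta,v)-A_\vartheta(|v|).$$

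For $\delta$-radial $g$, the function $H_\vartheta$ is convex (Appendix C). We sample this convex part and restore the radial part by re-weighting.

**Algorithm 2 (one particle at accuracy $\epsilon$).** Set $R=n^2/\epsilon$, $J=\lceil C\beta R^2\rceil$ and $\rho_l=lR/J$.

1. **Sampling stage.** Repeat independently $N$ times. Draw $\vartheta$ uniformly from $[-R,R]^{k+2}$ and $l$ uniformly from $\{1,\dots,J\}$. Draw $v$ from the density proportional to $e^{-\beta H_\vartheta}$ on $\{|v|\le\rho_l\}$, and compute its normalizer $Z_{\vartheta,l}$.
2. **Re-weighting stage.** Return one of the $N$ particles with probability proportional to
$$W=J(2R)^{k+2}\,Z_{\vartheta,l}\,e^{-\beta A_\vartheta(|v|)}\,\mathbf 1\{|v|>\rho_{l-1}\}.$$
If all weights vanish, return $0$.

## 4 Convergence analysis

**Assumption 2.** One of the following regimes holds.

- **(R1) Noise-level weight decay:** $\kappa>1$, $\;n\lambda_1^2\ge d\Lambda$, and $\Lambda/(n\lambda_1)\le\lambda_2\le\lambda_1^2/\Lambda$.
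- **(R2) Arbitrarily low temperature:** $\kappa>1$, $\;n\lambda_1^3\ge d\Lambda$, and $\lambda_2\le\lambda_1^2/\Lambda$.
- **(R3) Any bias scale:** $n\,(\lambda_1\min\{1,d\lambda_2\})^4\ge d\Lambda$.

An algorithm *solves (1) to accuracy $\epsilon$* if, with probability at least $1-\epsilon$, it returns $g$ satisfying

$$P(p[g])-P(p^*)\le\epsilon,\qquad \sup_\theta\Big|\log\frac{p[g](\theta)}{p^*(\theta)}\Big|\le\epsilon,$$

and can then sample $p[g]$ within total variation $\epsilon$, under the same time bound per draw.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-C/\log n$ over the sample. For every $k$-dimensional $\hat V$ with $\|\mathsf P_{\hat V^\perp}\mathsf P_V\|\le\nu$ and every $\epsilon\in(0,1/2)$, Algorithm 1 solves (1) to accuracy $\epsilon$ in time*

$$\big(n/(\lambda_2\epsilon)\big)^{O(k+1)}.$$

The constant in the exponent is absolute. The subspace $\hat V$ may depend on the training sample. Both $d$ and $1/\lambda_1$ are at most $n$ in every regime.

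**Remark 1.** When $\lambda_2=\lambda_1/d$, the regularizer is $\lambda_2\mathrm{KL}(p\|N(0,I/2d))$ up to a constant. Regime (R1) then reads $\lambda_1\ge\max\{\sqrt{d\Lambda/n},\,\Lambda/d\}$. For $n\le d^3$ this reaches, up to logarithms, the level at which regularization bias balances the usual $\sqrt{d/n}$ generalization bound. It is the high-dimensional counterpart of the $1/\sqrt n$ choice in Remark 1 of Oko et al.

The main step is a structural property of the exact dual optimum. Set $\delta=\lambda_1/\log^{3/2}n$ in (R1) and (R2), and $\delta=\lambda_1\min\{1,d\lambda_2\}/\log^{1/2}n$ in (R3).

**Proposition 1.** *With probability at least $1-C/\log n$, for every $\hat V$ as in Theorem 1 and every $\tau$ in Algorithm 1, the vector $g^\tau$ is $\delta/2$-caloric in (R1) and (R2), and $\delta/2$-radial in (R3).*

The reason for the bias condition is simple. A weight $t$ on an irrelevant Gaussian coordinate can be replaced by a random shift of the bias. The replacement costs $\lambda_1t^2/\kappa^2$ instead of $\lambda_1t^2$. This saving acts as curvature, however small $\lambda_1$ is.

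**Sampling complexity.** The next statement is deterministic in the data and does not use oddness.

**Proposition 2.** *Suppose that $\|\hat{\mathbb E}xx^\top\|\le2$, $|g_i|\le3B$, $d\le n$ and $\lambda_1\ge1/n$. Assume either*

1. *$g$ is $\delta$-radial with $\delta\le c\lambda_1\min\{1,d\lambda_2\}$, or*
2. *$\kappa>1$ and $g$ is $\delta$-caloric with $\delta\le c\lambda_1/\log n$.*

*Then Algorithm 2 samples $p[g]$ within total variation $O(\epsilon)$ in time $(n/(\lambda_2\epsilon))^{O(k+1)}$.*

**Proposition 3.** *Fix $\kappa\in(0,1)$. Take $\phi\equiv1$, $\sigma(a)=e^{-a^2/2}$, $\lambda_1=(1+\kappa^2)/4$ and $k=0$. If any sampler achieved the guarantee of case 2 for this $\kappa$, the clique number of a graph could be computed in randomized polynomial time.*

**Total complexity.** Fix a multi-index model, that is, a joint law of the label and the $k$ coordinates in $V$. Assume that no smaller subspace satisfies (A3). Constants and algorithms may now depend on this model, but not on $V$.

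Damian et al. (2025) associate with the model an integer $s^\star$, its generative leap exponent. For each fixed $\eta>0$, they give a polynomial-time estimator that uses $C_\eta d^{\max(1,s^\star/2)}$ samples and attains $\|\mathsf P_{\hat V}-\mathsf P_V\|\le\eta$ with probability $1-o(1)$. They also prove a low-degree lower bound for an associated detection problem when $n\le d^{s^\star/2-\Omega(1)}$.

**Theorem 2.** *Fix a model satisfying Assumption 1, and let $d\to\infty$.*

*(a) Suppose Assumption 2 holds and $n\ge Cd^{\max(1,s^\star/2)}$. With probability $1-o(1)$, problem (1) can be solved from the sample alone, to any accuracy $\epsilon$, in time $\mathrm{poly}(n,1/\lambda_2,1/\epsilon)$.*

*(b) Use the squared loss. Suppose $f^\circ$ depends on every direction of $V$ and is an $L^2$ limit of networks with weights in $V$. If (R1) holds with $\lambda_2=\lambda_1/d$ and $\lambda_1\to0$, then the top $k$-dimensional eigenspace of $\int ww^\top\mathrm dp^*$ converges to $V$ in probability.*

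**Remark 2.** Part (b) assumes no bound involving $s^\star$, and its matrix can be estimated from polynomially many neurons. For these models, an efficient optimizer at a smaller sample exponent would thus give an efficient subspace estimator at that exponent. The low-degree bound is evidence that none exists; it is not an unconditional impossibility result.

## 5 Additional related works

Kook et al. (2024) improve the finite-particle complexity of sampling mean field equilibria, in terms of log-Sobolev constants. Mousavi-Hosseini et al. (2025) obtain faster convergence under small effective dimension, or under additional assumptions on a positively curved parameter space. Our inputs are isotropic, and we use no log-Sobolev inequality for $p[g]$. Shang et al. (2026) study the geometry and statistical accuracy of the low-temperature minimizer in index models. Montanari and Zhou (2026) study algorithmic thresholds for empirical risks that depend on finitely many projections.

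Several ideas below have earlier sources. Mousavi-Hosseini et al. (2023) used Stein's identity to show that sufficient weight decay suppresses irrelevant directions. Averaging a Gaussian direction into a random threshold appears in Diakonikolas et al. (2021). Lemma 3 combines a leave-one-predictor-out comparison, as in El Karoui et al. (2013), with a complexity bound for KL balls, as in Chen et al. (2020). Koehler et al. (2022) sample Ising models by treating a few nonconvex directions separately. Our shells are a form of umbrella sampling (Torrie and Valleau, 1977). The subspace refinement in Appendix D is a Stein estimator in the tradition of Li (1992).

## 6 Conclusion

For Gaussian multi-index data, the exponential dependence on inverse regularization can be removed. In the setting of Theorem 2(b), global optimization and feature recovery have the same polynomial-time sample exponent.

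The polynomial running time has a large degree, and we make no claim about noisy gradient descent itself. It remains open whether the noise-level weight decay in (R1) is tractable at arbitrarily low temperature. Proposition 3 concerns worst-case dual vectors, so it also leaves open whether (R2) extends to $\kappa\le1$ for random multi-index samples.

# Appendix

Every regime implies $d\le n$ and $\lambda_1\ge\nu\log^2n\ge1/n$. When $\mathbb E$ is applied to a function of $(x,y)$, it averages over a fresh example with the function held fixed.

## A Uniform convergence

Let $\mathcal H$ consist of the signed mixtures of halfspace indicators with total mass at most one, counting $\mathbb R^d$ as a halfspace. By bounded variation, $x\mapsto\sigma^{(j)}(w^\top x+a)$ belongs to $B\mathcal H$ for $j\le2$. So does $f_p$, for every probability measure $p$.

**Lemma 1.** *Let $x\sim N(0,I_d)$, $|y|\le B$ and $d\le n$. With probability at least $1-C/\log n$,*

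$$\big|(\hat{\mathbb E}-\mathbb E)[\mu\,F_1F_2\,(u^\top x)^j]\big|\le\nu$$

*for all $F_1,F_2\in\mathcal H$, unit vectors $u$, $j\in\{0,1,2\}$, and $\mu\in\{1,y,\psi(f_p),\psi'(f_p)\}$ with $p$ arbitrary.*

*Proof.* Let $\bar\chi$ be $u^\top x$ clipped at $\pm\sqrt{8\log n}$. After clipping, each integrand is, for fixed $y$, a $C\log n$-Lipschitz function of $(f_p(x),F_1(x),F_2(x),u^\top x)$. Each of these four classes has Rademacher complexity at most $C\sqrt{d/n}$. For the first three, this holds because halfspaces have VC dimension $d+1$. Symmetrization and vector contraction (Maurer, 2016) bound the expected supremum by $C\sqrt{d/n}\log n$.

Clipping changes an integrand by at most $C((u^\top x)^2-\bar\chi^2)$. The difference $(u^\top x)^2-\bar\chi^2$ has mean at most $1/n$. Its empirical mean deviates by at most

$$\|\hat{\mathbb E}xx^\top-I\|+\sup_u|(\hat{\mathbb E}-\mathbb E)\bar\chi^2|,$$

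whose expectation is again at most $C\sqrt{d/n}\log n$. Markov's inequality finishes the proof. ∎

On this event, $\|\hat{\mathbb E}xx^\top\|\le2$. Also $|\hat L(f_p)-L(f_p)|\le C\nu$ for all $p$, where $L$ is the population risk. By linearity, the bounds hold up to a constant for all labels $y^\tau$.

## B Structure of the dual optimum (Proof of Proposition 1)

Work on the event of Lemma 1. The labels $y^\tau$ satisfy (A3), so we fix $\tau$ and omit it. Write

$$f=f_{p^*},\qquad g=\psi'(f)-y,\qquad G=\psi'(f)-f^\circ,\qquad U=U_g.$$

For a unit vector $u$, put $\chi=u^\top x$, $t=u^\top w$ and $T^2=\int t^2\mathrm dp^*$. Then $\partial_uf\in BT\mathcal H$ and $\partial_u^2f\in BT^2\mathcal H$.

### B.1 A stationarity inequality

**Lemma 2.** *If $\kappa>1$, every unit vector $u$ satisfies*

$$\|\partial_uf\|^2+\lambda_1T^2\le C\big(\lambda_2+\nu^2/\lambda_1+|\mathsf P_Vu|^2\big).$$

*Proof.* Integration by parts under $p^*\propto e^{-\beta U}$ gives

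$$\int t\,\partial_tU\,\mathrm dp^*=\lambda_2,\qquad \int t^2\partial_b^2U\,\mathrm dp^*=\beta\int t^2(\partial_bU)^2\mathrm dp^*\ge0.$$

Let $\mathcal Lf=\partial_u^2f-\chi\,\partial_uf$. Differentiating the neurons,

$$\hat{\mathbb E}[g\,\mathcal Lf]=\int\Big[\frac{t^2}{\kappa^2}(\partial_b^2U-2\lambda_1)-t(\partial_tU-2\lambda_1t)\Big]\mathrm dp^*\ge2\omega\lambda_1T^2-\lambda_2.$$

By Lemma 1, the left side is at most $\mathbb E[G\,\mathcal Lf]+C\nu(T+T^2)$. Gaussian integration by parts gives

$$\mathbb E[G\,\mathcal Lf]=-\mathbb E[\partial_uG\,\partial_uf]\le-B^{-1}\|\partial_uf\|^2+B|\mathsf P_Vu|\,\|\partial_uf\|.$$

Since $\nu\le\lambda_1/\log^2n$, the term $C\nu T^2$ is absorbed. Young's inequality handles the two linear terms. ∎

### B.2 Removing one input direction

The term $\nu^2/\lambda_1$ is small enough for (R2), but not for (R1). To improve it, we compare with a problem that does not see the coordinate $\chi$.

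**Lemma 3.** *In (R1), outside a further event of probability $1/n$, we have $\|\partial_uf\|\le C\lambda_1/\log^2n$ for all unit $u\perp V$ and all $\tau$ on the grid.*

*Proof.* The map $u\mapsto\|\partial_uf\|$ is a seminorm. It therefore suffices to treat a fixed $1/2$-net of the unit sphere of $V^\perp$, of size at most $5^d$.

Fix $u$ in the net. Write $x=x'+\chi u$ and $\theta=(\theta',t)$. Let $P'$ be the objective (1) for the reduced data $(x_i',y_i)$, and let $q$ be its minimizer. The variables $\chi_i$ are i.i.d. standard Gaussian and independent of the reduced data, hence of $q$.

**Step 1: comparison.** Draw $\theta\sim p^*$ and an independent $\xi\sim N(0,1)$. Obtain $\tilde\theta$ from $\theta'$ by replacing $b$ with $b+t\xi/\kappa$. Its law $\tilde p$ defines the network

$$\tilde f(x')=\mathbb E_\xi f(x'+\xi u).$$

The second moment of $\tilde\theta$ is that of $\theta$ minus $\omega T^2$. For fixed $\xi$, the map $(\theta',t)\mapsto(\tilde\theta,t)$ preserves volume. Concavity and subadditivity of differential entropy therefore give

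$$\mathrm{Ent}(p^*)\le\mathrm{Ent}(\tilde p)+\tfrac12\log(2\pi eT^2).$$

Applying $\log z\le z$ with $z=\omega\lambda_1T^2/\lambda_2$, we obtain

$$\mathcal R(p^*)\ge\mathcal R(\tilde p)+\tfrac\omega2\lambda_1T^2-\tfrac{\lambda_2}2\log(2\pi e\lambda_2)-C\lambda_2\log n.$$

For an upper bound, use the competitor $q\otimes N(0,\lambda_2)$. Its predictions differ from those of $q$ by at most $B\lambda_2\chi_i^2/2$. Thus

$$P(p^*)\le P'(q)-\tfrac{\lambda_2}2\log(2\pi e\lambda_2)+C\lambda_2.$$

Put $D=f-\tilde f$, $\tilde g=\psi'(\tilde f)-y$ and $K=\mathrm{KL}(\tilde p\|q)$. Strong convexity gives $\hat L(f)\ge\hat L(\tilde f)+\hat{\mathbb E}[\tilde gD]+\|D\|_n^2/(2B)$. Inequality (2) for the reduced problem gives $P'(\tilde p)\ge P'(q)+\lambda_2K$. Combining these four inequalities,

$$\frac{\|D\|_n^2}{2B}+\lambda_2K+\frac\omega2\lambda_1T^2\le C\lambda_2\log n-\hat{\mathbb E}[\tilde gD].\tag{4}$$

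In particular $K\le Cn\log n$, because $\lambda_2\ge1/n$.

**Step 2: isolating the linear term.** Define

$$F(x')=\mathbb E_\xi\,\partial_uf(x'+\xi u)\in BT\mathcal H.$$

The function $\chi F$ is the first Hermite component of $D$ in $\chi$, so $\|F\|\le\|D\|$. Taylor's formula in $t$, with integral remainder, gives

$$D=T(F_0+\chi F_1),\qquad D-\chi F=T^2(F_2+\chi F_3+\chi^2F_4),$$

with all $F_j\in B\mathcal H$. Indeed, the remainders are mixtures of $\sigma'$ or $\sigma''$ evaluated at affine functions of $x$.

Since $\tilde g$ depends only on $(x',y)$, we have $\mathbb E[\tilde g(D-\chi F)]=0$. Lemma 1 now yields

$$\|D\|_n^2\ge\|F\|^2-C\nu T^2,\qquad \|F\|_n^2\le\|F\|^2+C\nu T^2,\qquad |\hat{\mathbb E}[\tilde g(D-\chi F)]|\le C\nu T^2.\tag{5}$$

**Step 3: bounding the linear term.** Condition on the reduced data. Let $\dot h_{\theta'}$ denote the neuron with $\sigma$ replaced by $\sigma'$. Then $F/T=\int a\,\dot h_{\theta'}\,\mathrm d\tilde p$, where $a=\mathbb E[t\mid\tilde\theta]/T$ satisfies $\int a^2\mathrm d\tilde p\le1$.

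For $K_0\ge1$ and $\varrho>0$, consider all pairs $(p,a)$ such that

$$\mathrm{KL}(p\|q)\le K_0,\qquad \int a^2\mathrm dp\le1,\qquad \|F_{p,a}\|_n\le\varrho,\quad\text{where }F_{p,a}=\int a\,\dot h_{\theta'}\,\mathrm dp.$$

This class does not depend on $(\chi_i)$. For fixed $\theta'$, the variable $\eta(\theta')=\hat{\mathbb E}[\chi\dot h_{\theta'}]$ is centered Gaussian with variance at most $B^2/n$. The Donsker–Varadhan inequality gives

$$\frac n{4B^2}\int\eta^2\mathrm dp\le K_0+\log\int e^{n\eta^2/(4B^2)}\mathrm dq.$$

The last term has expectation at most $\log\sqrt2$. By Cauchy–Schwarz, the expected supremum of $\hat{\mathbb E}[\chi F_{p,a}]$ is at most $C\sqrt{K_0/n}$. The same argument applies to $\hat{\mathbb E}[\chi f_p]$.

The product $(\psi'(f_p)-y)F_{p,a}$ is coordinatewise $C$-Lipschitz in $(f_p,F_{p,a})$. By the Sudakov–Fernique inequality, the Gaussian process

$$X_{p,a}=\hat{\mathbb E}\big[\chi\,(\psi'(f_p)-y)F_{p,a}\big]$$

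also has expected supremum at most $C\sqrt{K_0/n}$. Its variances are at most $C\varrho^2/n$, and it changes sign under $a\mapsto-a$. Gaussian concentration gives

$$\sup|X_{p,a}|\le C\sqrt{K_0/n}+C\nu\varrho$$

with probability at least $1-e^{-n\nu^2}$.

Take a union bound over the net, the grid of $\tau$, dyadic $K_0\le Cn\log n$, and dyadic $\varrho\in[1/n,2B]$. Since $n\nu^2=d\log^4n$, the failure probability is at most $1/n$. Outside this event,

$$|\hat{\mathbb E}[\tilde g\chi F]|\le CT\sqrt{(K+1)/n}+C\nu\|F\|_n.\tag{6}$$

**Step 4: absorption.** Since $n\lambda_1\lambda_2\ge\Lambda$, the right side of (6) is at most

$$\tfrac\omega8\lambda_1T^2+\lambda_2(K+1)+\tfrac1{4B}\|F\|_n^2+C\nu^2.$$

Insert this and (5) into (4). The terms containing $K$ cancel, leaving

$$\|F\|^2+\lambda_1T^2\le C(\lambda_2\log n+\nu^2)\le C\lambda_1^2/\log^4n.$$

Finally, the Gaussian Poincaré inequality in $\chi$ gives $\|\partial_uf-F\|\le\|\partial_u^2f\|\le BT^2$. ∎

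### B.3 Conclusion in regimes (R1) and (R2)

Let $u\perp\hat V$ be a unit vector, so that $|\mathsf P_Vu|\le\nu$. In (R2), Lemma 2 directly gives $\|\partial_uf\|\le C\lambda_1/\log^2n$. In (R1), split $u$ into its components in $V$ and $V^\perp$. Lemma 2 bounds the first contribution by $C\nu$, and Lemma 3 bounds the second. In both cases, since $\|\partial_uf^\circ\|\le B\nu$,

$$\|\partial_uG\|\le C\lambda_1/\log^2n\qquad\text{for all unit }u\perp\hat V.\tag{7}$$

Put $Q=\sigma''(w^\top x+\kappa b)(u^\top x)^2$. Then $\partial_u^2\Phi_g=\hat{\mathbb E}[gQ]$ and $\partial_u^2\Psi_g=\hat{\mathbb E}[g\,\Pi_{\hat V}Q]$, with derivatives now taken in $v$. Moreover, $\Pi_{\hat V}Q\in B\mathcal H$.

The function $Q$ depends only on the projection of $x$ onto $\hat V+S$, where $S=\mathrm{span}(u,v)$. By Lemma 1,

$$|\partial_u^2(\Phi_g-\Psi_g)|\le C\nu+\big|\mathbb E[(\Pi_{\hat V+S}G-\Pi_{\hat V}G)\,Q]\big|.\tag{8}$$

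As $\dim S\le2$, the Poincaré inequality in $S$ and (7) bound the right side by $C\lambda_1/\log^2n\le\delta/2$.

### B.4 Conclusion in regime (R3)

Average $p^*$ over the orthogonal transformations of $\hat V^\perp$. The resulting network $\bar f$ is the orthogonal projection of $f$ onto the invariant functions. Averaging does not increase $\mathcal R$. Hence $\hat L(f)\le\hat L(\bar f)$, and so $L(f)\le L(\bar f)+C\nu$.

The function $\bar G=\psi'(\bar f)-\Pi_{\hat V}f^\circ$ is invariant, and thus orthogonal to $f-\bar f$. The Poincaré inequality gives $\|f^\circ-\Pi_{\hat V}f^\circ\|\le B\nu$. By strong convexity,

$$L(f)-L(\bar f)\ge\|f-\bar f\|^2/(2B)-C\nu.$$

It follows that $\|G-\bar G\|\le C\sqrt\nu$. The function $\Psi=\mathbb E[\bar G\,\sigma(w^\top x+\kappa b)]$ is radial in $v$. Lemma 1 and Cauchy–Schwarz give $\|\nabla_v^2(\Phi_g-\Psi)\|\le C\sqrt\nu\le\delta/2$. This proves Proposition 1. ∎

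## C Computational complexity of sampling (Proofs of Propositions 2 and 3)

Write $U=U_g$, $m=d-k$, $Z=\int e^{-\beta U}$ and $\gamma_\vartheta=\nabla_vU(\vartheta,0)$.

For fixed $\vartheta$, the potential $U$ is a radial function plus a function $E$ with $\|\nabla^2E\|\le\delta$. Let $\tilde E(t)=\frac12[E(tu_0)+E(-tu_0)]$. Then

$$H_\vartheta(v)=E(v)-\tilde E(|v|)+\delta|v|^2.$$

The Hessian of $\tilde E(|v|)$ has eigenvalues $\tilde E''(t)$ and $\tilde E'(t)/t$ at $t=|v|$. Both have absolute value at most $\delta$. Therefore

$$0\preceq\nabla^2H_\vartheta\preceq4\delta I,\qquad \nabla H_\vartheta(0)=\gamma_\vartheta.\tag{9}$$

### C.1 Most of the mass is good

Put $S_\epsilon=(m-1+\log(1/\epsilon))/(32\beta\delta)$. Call $\theta$ *good* if $|\theta|\le R$ and at least one of the following holds:

$$|\gamma_\vartheta|\ge8\delta|v|,\qquad |v|^2\le S_\epsilon.$$

**Lemma 4.** *In either case of Proposition 2, good points have $p[g]$-probability at least $1-2\epsilon$.*

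*Proof.* We have $p[g]\le e^{6B\beta}p[0]$, and $p[0]$ is Gaussian. Thus

$$\int e^{\beta\lambda_1|\theta|^2/2}\mathrm dp[g]\le e^{6B\beta+d}.\tag{10}$$

Jensen's inequality gives $\int|\theta|^2\mathrm dp[g]\le Cn^2$. Hence $|\theta|>R$ has probability at most $\epsilon$.

In case 1, (10) bounds the probability of $|v|^2>S_\epsilon$ by

$$\exp\Big(6B\beta+d-\frac{\lambda_1}{64\delta}\big(m-1+\log\tfrac1\epsilon\big)\Big)\le\epsilon.$$

In case 2, the function $\phi(\Phi_g-\Psi_g)$ vanishes at $v=0$, has gradient $\gamma_\vartheta$ there, and has Hessian norm at most $\delta$. Whenever $|\gamma_\vartheta|<8\delta|v|$, we therefore have

$$U(\vartheta,v)\ge\mathbb E_\xi\,U\big((r,\,b+|v|\xi/\kappa,\,w_0),0\big)+(\omega\lambda_1-9\delta)|v|^2.$$

The last coefficient is at least $\omega\lambda_1/2$. Let $Z_0=\int e^{-\beta U(\vartheta,0)}\mathrm d\vartheta$. Apply Jensen's inequality in $\xi$, then translation invariance in $b$. The unnormalized mass where both alternatives fail is at most

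$$Z_0\int_{|v|^2>S_\epsilon}e^{-\beta\omega\lambda_1|v|^2/2}\mathrm dv\le Z_0\,e^{-\beta\omega\lambda_1S_\epsilon/4}\Big(\frac{4\pi}{\beta\omega\lambda_1}\Big)^{m/2}.$$

On the other hand, $\nabla_v^2U\preceq CI$. Pairing $v$ with $-v$ gives $Z\ge Z_0(c/\beta)^{m/2}$. The probability that both alternatives fail is thus at most

$$\exp\Big(\frac m2\log\frac C{\lambda_1}-\frac{\omega\lambda_1}{128\delta}\big(m-1+\log\tfrac1\epsilon\big)\Big)\le\epsilon.\qquad∎$$

### C.2 Good shells are reached often

**Lemma 5.** *Fix $\vartheta$. If the shell $\{\rho_{l-1}<|v|\le\rho_l\}$ contains a good point, it carries at least a fraction $\epsilon/(2J)$ of $Z_{\vartheta,l}$.*

*Proof.* The case $l=1$ is immediate. For $l\ge2$, put $\rho=\rho_l$. Every point of the shell has $|v|\ge\rho/2$.

Suppose first that $|\gamma_\vartheta|\ge4\delta\rho$. By (9), the density $e^{-\beta H_\vartheta}$ is nondecreasing in the direction $-\gamma_\vartheta$ throughout the ball. Each chord in that direction has length at most $2R$. Its final segment of length $R/J$, or the whole chord if it is shorter, lies in the shell. The shell therefore carries a fraction at least $1/(2J)$.

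Otherwise, $|\nabla H_\vartheta|\le8\delta\rho$ on the ball. The good point must satisfy $|v|^2\le S_\epsilon$, so $8\beta\delta\rho^2\le m-1+\log(1/\epsilon)$. For a unit vector $u$ and $0<t<t'\le\rho$,

$$\beta\big(H_\vartheta(t'u)-H_\vartheta(tu)\big)\le8\beta\delta\rho\,(t'-t)\le(m-1)\log\frac{t'}t+\log\frac1\epsilon.$$

On each ray, the polar density $t^{m-1}e^{-\beta H_\vartheta(tu)}$ at an outer point is thus at least $\epsilon$ times its value at any inner point. The shell carries a fraction at least $\epsilon/l$. ∎

### C.3 Proof of Proposition 2

First suppose that the sampling stage is exact. For bounded $F$,

$$\mathbb E[WF(\theta)]=\int_{[-R,R]^{k+2}\times\{|v|\le R\}}F\,e^{-\beta U}\mathrm d\theta.$$

On a neighborhood of this domain, $U$ and $A_\vartheta$ are $CR$-Lipschitz. Hence $\beta A_\vartheta$ varies by at most one across a shell. Translating $\vartheta$ within a cube of side $c/(\beta R)$ also gives

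$$\int_{|v|\le R}e^{-\beta U(\vartheta,v)}\mathrm dv\le(C\beta R)^{k+2}Z.$$

By Lemma 5, every good particle satisfies

$$W/Z\le\bar W:=6J^2(C\beta R^2)^{k+2}/\epsilon.$$

Let $\mathcal A$ be any set of good points. Condition on the first particle and apply Jensen's inequality to the sum of the other weights. The output lies in $\mathcal A$ with probability

$$N\,\mathbb E\frac{W_1\mathbf 1_{\mathcal A}(\theta_1)}{\sum_iW_i}\ge\frac N{\bar W+N-1}\,p[g](\mathcal A).$$

With $N=\lceil\bar W/\epsilon\rceil$, Lemma 4 gives total variation error at most $3\epsilon$.

To implement the sampling stage, we use the following standard result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $H$ be convex on a ball in $\mathbb R^m$, with oscillation at most $K$ and an evaluation oracle. In time $\mathrm{poly}(m,K,1/\eta)$, one can sample $e^{-H}$ within total variation $\eta$, and estimate its integral within a factor $1\pm\eta$ with probability $1-\eta$.

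Apply this to $\beta H_\vartheta$, with $K\le C\beta R^2$ and $\eta=\epsilon/N$. Outside an event of probability $2\epsilon$, the particles can be coupled to exact ones, and all selection probabilities change by a factor $1+O(\epsilon)$. The error and running time follow. ∎

### C.4 Proof of Proposition 3

Take a graph on $\{1,\dots,d\}$ with edge set $\mathcal E$ and clique number $\mathrm{cl}$. Define

$$Y(x)=\sum_{\{i,j\}\in\mathcal E}(x_i^2-1)(x_j^2-1),\qquad Q(w)=\sum_{\{i,j\}\in\mathcal E}w_i^2w_j^2,$$

where subscripts denote coordinates. The Motzkin–Straus theorem states that $\max_{|w|=1}Q(w)=\frac12(1-1/\mathrm{cl})$.

Draw $n=d^{18}$ Gaussian inputs. Let $g$ consist of the values at these inputs of $G=1-\mathrm{clip}(d^{-5}Y)$, with clipping to $[-1,1]$. Apply Lemma 1 with $G$ as the label. Since $\|Y\|^2\le2d^2$, we have $\|G-1\|\le2d^{-4}$. The calculation (8) then shows that $g$ is $d^{-3}$-caloric with probability $1-o(1)$.

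Clipping changes $G$ by $O(d^{-8})$ in $L^1$. With $s=|w|^2$, Gaussian integration by parts gives $U_g=U_0-d^{-5}U_1+O(d^{-8})$ uniformly, where

$$U_0=\lambda_1|\theta|^2+\frac{\sigma(\kappa b/\sqrt{1+s})}{\sqrt{1+s}},\qquad U_1=\frac{Q(w)\,\sigma^{(4)}(\kappa b/\sqrt{1+s})}{(1+s)^{5/2}}.$$

The function $U_1$ has an absolute Lipschitz constant. Also,

$$U_0\ge(1+s)^{-1/2}+\lambda_1s+\tfrac14(1-\kappa^2)(r^2+b^2),$$

with equality at $r=b=0$. Thus $U_0$ attains its minimum $u_*$ on the sphere $r=b=0$, $s=s_*:=(2\lambda_1)^{-2/3}-1>0$, and grows quadratically away from it. Consequently,

$$\min U_g=u_*-\frac{3s_*^2}{2(1+s_*)^{5/2}}\,d^{-5}\Big(1-\frac1{\mathrm{cl}}\Big)+O(d^{-8}).$$

Different clique numbers give values at least $cd^{-7}$ apart.

Take $\beta=d^{10}$. A small cube about the minimizer gives $Z\ge e^{-\beta\min U_g-Cd\log d}$. Since $\int e^{-U_g}\le C^d$, the set $\{U_g>\min U_g+d^{-8}\}$ has unnormalized mass at most $e^{-\beta\min U_g-d^2/2}$. Evaluating $U_g$ at one approximate sample therefore determines $\mathrm{cl}$ with high probability. ∎

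## D Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

The Jacobian of $g\mapsto(f_{p[g]}(x_i))_i$ is $-\beta/n$ times the covariance matrix of $(h_\theta(x_i))_i$. Its eigenvalues lie in $[-\beta,0]$, so $g\mapsto g+\lambda_2f_{p[g]}$ is nonexpansive.

Update (3) applies the proximal map of $\lambda_2\ell_i^*$ to $g_i+\lambda_2\hat f_i$. Each $\ell_i^*$ is $1/B$-strongly convex. The exact update is therefore a contraction with fixed point $g^\tau$, and the approximate update satisfies

$$\|g^{\rm new}-g^\tau\|_n\le\frac{\|g-g^\tau\|_n+\lambda_2\|\hat f-f_{p[g]}\|_n}{1+\lambda_2/B}.\tag{11}$$

Next let $f^\tau=f_{p[g^\tau]}$. The sign of the Jacobian gives $\hat{\mathbb E}[(g^\tau-g^{\tau'})(f^\tau-f^{\tau'})]\le0$. Substituting $g^\tau=\psi'(f^\tau)-y^\tau$ yields $\|f^\tau-f^{\tau'}\|_n\le B\|y^\tau-y^{\tau'}\|_n$. Hence

$$\|g^\tau-g^{\tau'}\|_n\le C|\tau-\tau'|.\tag{12}$$

Set

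$$\Delta=\min\{n^{-3},c\epsilon\lambda_2\},\qquad t_{\rm end}=\lceil C\beta\log(1/\Delta)\rceil,\qquad M=\lceil C\Delta^{-2}\log(n/\Delta)\rceil,$$

and run Algorithm 2 at accuracy $c\Delta$.

We show by induction that every iterate is within $Cn^{-3}$ of the current $g^\tau$ in $\|\cdot\|_n$, and that every stage ends within $\Delta$. By (12), each stage starts close enough. Any such iterate is within $n^{-2}$ of $g^\tau$ in supremum norm. This changes the Hessians in Definition 1 by at most $Cn^{-2}\le\delta/2$, so Propositions 1 and 2 apply. Hoeffding's inequality then gives $\|\hat f-f_{p[g]}\|_n\le\Delta/(2B)$, with total failure probability at most $\epsilon$ over the run. Inequality (11) closes the induction.

At termination, $\sup|U_g-U_{g^*}|\le\Delta$, so $|\log(p[g]/p^*)|\le2\beta\Delta\le2c\epsilon$. Inequality (2) bounds the objective gap by $\epsilon$. Proposition 2 supplies the final sampler and the running time. ∎

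### D.2 Proof of Theorem 2(a)

It suffices to improve a constant-accuracy subspace estimate to accuracy $\nu$. For $A\in\mathbb R^{k\times d}$ with orthonormal rows, a monomial $q$ on $\mathbb R^k$, and an integer $j\ge0$, define

$$a_{j,q}(A)=\mathbb E\big[y^j\big(x\,q(Ax)-A^\top\nabla q(Ax)\big)\big].$$

Stein's identity in each direction orthogonal to $V$ shows that $a_{j,q}(A)\in V$, for every $A$.

When the rows of $A$ span $V$, these vectors also span $V$. Otherwise, some unit $u\in V$ would be orthogonal to all of them. Every Hermite coefficient of $\mathbb E[y^j|x]$ with positive degree along $u$ would then vanish. Since $y$ is bounded, its conditional law would not depend on $u^\top x$, contradicting minimality of $V$.

Thus the vectors with $j,\deg q\le j_0$ span $V$, for a constant $j_0$ of the model. By compactness of the set of orthonormal bases of $V$, their matrix has $k$th singular value at least $c$. The vectors are continuous in $A$, uniformly in $d$. The bound therefore persists, with $c/2$, when the row space of $A$ is within a small constant of $V$.

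Obtain such an $A$ from the first half of the sample, using Damian et al. (2025). Estimate the vectors by averages over the second half. The expected squared Frobenius error is at most $Cd/n$, so the error is at most $\nu/\log n$ with probability $1-o(1)$. By Wedin's perturbation bound, the top $k$ left singular vectors span a space $\hat V$ with $\|\mathsf P_{\hat V^\perp}\mathsf P_V\|\le\nu$. Apply Theorem 1 to the full sample. ∎

### D.3 Proof of Theorem 2(b)

Fix $\eta>0$. Choose a compactly supported measure $\pi$ with weights in $V$ and $\|f_\pi-f^\circ\|\le\eta$. Its choice depends only on the model and $\eta$. For $p=\pi*N(0,\eta^2I/d)$, we have $\|f_p-f^\circ\|\le C\eta$. Convexity of KL gives

$$\lambda_2\,\mathrm{KL}\big(p\,\|\,N(0,I/2d)\big)\le C_\eta\lambda_1.$$

Optimality of $p^*$ and Lemma 1 imply $\|f_{p^*}-f^\circ\|^2\le C\eta^2+C_\eta\lambda_1+C\nu$. Hence $f_{p^*}\to f^\circ$ in $L^2$, in probability.

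Let $\Sigma=\int ww^\top\mathrm dp^*$. For unit $u\in V$, the Poincaré inequality gives

$$B\sqrt{u^\top\Sigma u}\ge\|\partial_uf_{p^*}\|\ge\|f^\circ-\Pi_{u^\perp}f^\circ\|-o(1)\ge c.$$

The last bound is uniform in $u$ by compactness. The top $k$ eigenvalues of $\Sigma$ are therefore bounded below by a positive constant.

For unit $u\perp V$, Lemma 2 gives $u^\top\Sigma u\le C(1/d+\nu^2/\lambda_1^2)=o(1)$. If $z$ is a unit eigenvector with eigenvalue $\lambda\ge c$, then $\lambda zz^\top\preceq\Sigma$, and so $|\mathsf P_{V^\perp}z|^2=o(1)$. Applying this to the top $k$ eigenvectors proves the claim. ∎
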